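# Tight bounds on the size of group subproblems in multistage mixed-binary stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Group subproblems give lower and upper bounds for stochastic programs that are too large to solve. We determine how many scenarios a group must contain, in the worst case, for these bounds to be accurate. We consider $H$-stage mixed-binary linear programs with at most $n$ bounded variables and $n$ constraints per node, relatively complete recourse, and total cost scaled to $[0,1]$. For an absolute constant $c>0$ and every accuracy $2^{-cn}\le\varepsilon\le c$, the necessary and sufficient group size is
$$\Theta(n)^{(H-1)(H+2)/2}\,\varepsilon^{-2(H-1)},$$
where the constants in $\Theta(n)$ are absolute. A monotonic family of bounds attains this size for every scenario tree and all values of the data, although the cost-to-go functions may be discontinuous. Smaller groups fail even if their scenarios, their weights and the Lagrange multipliers of the nonanticipativity constraints are optimized for the instance. Thus continuous state variables make the exponent of $n$ quadratic in the horizon, whereas it is at most linear for binary state variables.

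**Keywords** Multistage stochastic programming · Group subproblems · Mixed-integer programs · Conditional sampling · Dual decomposition · Bounds

## 1 Introduction

When a scenario tree is too large for a solver, the optimal value $RP$ of a stochastic program can still be bracketed by solving the program on small groups of scenarios. An average of the group values is a lower bound, and the first-stage solution of any group yields an upper bound. No convexity is needed, so the method is particularly attractive for mixed-integer problems.

For two stages, the idea originates in the pairs subproblems of Birge [3] and was developed into a hierarchy in [19]. Maggioni, Allevi and Bertocchi [10] introduced the multistage bounds $MEGSO(k,R)$ and $MEGS(k,R)$, whose groups consist of $R$ reference scenarios and $k$ further scenarios. Their algorithm enlarges the groups until the two bounds are within a given tolerance. Other multistage groupings appear in [11,20], groups are optimized for the instance in [18], and [12] is a recent survey. Monotonicity shows that such an algorithm stops at the latest when a group is the whole tree. It does not show whether the algorithm can stop at a size independent of the number of scenarios, or what that size is.

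The closest quantitative results concern sampling. Under Lipschitz assumptions, Shapiro [23] showed that conditional sampling needs a number of branches per node that is polynomial in the dimension, the horizon and $1/\varepsilon$. The same is true for finitely many decisions [8]. Reaiche [17] showed that the resulting power $\varepsilon^{-2(H-1)}$ cannot be improved for this sampling method. Discontinuous mixed-integer recourse is treated for two stages in [1,15], and static problems with integer variables are treated in [5]. Multilevel estimators of nested expectations have a better dependence on $\varepsilon$ [21], but they do not give guaranteed bounds from subproblems. To our knowledge, no data-independent group size was known for multistage mixed-binary programs with continuous states, and no matching obstruction was known for groups tailored to the instance.

We settle both questions for mixed-binary linear programs with at most $n$ bounded variables and $n$ constraints per node, relatively complete recourse, and total cost in $[0,1]$. Put
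$$\kappa_H=(H-1)(H+2)/2 .$$
For an absolute constant $c>0$ and $2^{-cn}\le\varepsilon\le c$, we prove the following.

1. Groups of at most $(4096n)^{\kappa_H}\varepsilon^{-2(H-1)}$ scenarios give lower and upper bounds within $\varepsilon$ of each other. The groups are formed without looking at the costs or the constraints.
2. There is a problem on which *every* weighted group of at most $(cn)^{\kappa_H}\varepsilon^{-2(H-1)}$ scenarios underestimates $RP$ by more than $\varepsilon$. Every optimal first-stage decision of such a group is suboptimal by more than $\varepsilon$.

For $H=2,3,4,5$ the exponent of $n$ is $2,5,9,14$. For a sufficiently large fixed $n$ and a suitable fixed accuracy, the required size is $2^{\Theta(H^2)}$. Polynomially many branches per node are therefore not enough. The second statement covers every choice of reference scenarios and every scenario reduction that selects and reweights scenarios. We also extend it to the bounds from dual decomposition [4].

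Several tools are borrowed. The first proof counts the cells of an arrangement, as in learning theory [7]. The second stores exponentially many bits in a few continuous variables, as in lower bounds for quantifier elimination [6,24]. An expectation cannot act as a universal quantifier, so we check the stored bits by random linear combinations, an idea from interactive proofs [9,16]. We also use hashing with two choices [14] and the fourth moment method [2].

Section 2 fixes the model. Section 3 introduces the monotonic bounds and estimates their gap. Section 4 constructs the problem on which all smaller groups fail. Section 5 combines the two results and examines the assumptions, and Section 6 concludes.

## 2 Preliminaries

Consider a finite scenario tree with $H\ge2$ stages and $S$ scenarios, whose positive probabilities form the vector $P$. A node of stage $t$ has *level* $H-t+1$, so the leaves have level $1$ and the root has level $H$. The immediate ancestor of a node $v$ is $a(v)$.

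A *group* is a probability vector $Q$ on the scenarios. Its *size* is the cardinality of its support. Let $Q(v)$ be the mass of the scenarios through $v$. The *group subproblem* is
$$
\begin{aligned}
V(Q):=\min\ &\sum_{v:\,Q(v)>0}Q(v)\,c^v(x^v)\\
\text{s.t. }\ &T^vx^{a(v)}+W^vx^v\le g^v,\quad x^v\in X^v\qquad\text{for all }v\text{ with }Q(v)>0 .
\end{aligned}\tag{1}
$$
Here $X^v=[0,1]^{n-d_t}\times\{0,1\}^{d_t}$ at stage $t$, the cost $c^v$ is affine, each node has at most $n$ rows, and $T^v=0$ at the root. The data are arbitrary real numbers. Bounded continuous variables are covered by scaling. Bounded integer variables are covered by binary expansion, with their digits counted in $n$.

The full problem has value $RP=V(P)$. We write $F(x)$ for its value when the first-stage decision is fixed at $x$. Let $\mathscr C(n,H)$ be the class of these problems that satisfy two assumptions.

- **(A1)** The root has a feasible decision, and every feasible sequence of decisions along a path from the root can be continued at every successor.
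- **(A2)** Along every scenario, every feasible sequence of decisions has total cost in $[0,1]$.

Assumption (A1) is relatively complete recourse. Assumption (A2) fixes the unit of error. It can be arranged by subtracting a constant at each leaf and dividing by the largest cost spread within a scenario.

A *decomposition* is a representation $P=\sum_i\alpha_iQ_i$ as a finite convex combination of groups. Restricting a feasible solution to subtrees shows that $V$ is concave. Hence, if $\hat x(Q)$ denotes an optimal first-stage solution of (1), then
$$LB:=\sum_i\alpha_iV(Q_i)\ \le\ RP\ \le\ UB:=\min_iF(\hat x(Q_i)).\tag{2}$$

The bound $MEGSO(k,R)$ of [10] has this form. Each set $\Psi$ of $k$ non-reference scenarios defines a group. The reference scenarios keep their probabilities, and the remaining mass is spread over $\Psi$ in proportion to $P$. The coefficient $\alpha_\Psi$ is proportional to $P(\Psi)$. Single-scenario groups give the wait-and-see value $WS$.

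**Definition 2.1** The number $k^*(n,H,\varepsilon)$ is the least $k$ such that every problem in $\mathscr C(n,H)$ has a decomposition into groups of size at most $k$ with $RP-LB\le\varepsilon$. The decomposition may depend on all the data.

It is not evident that $k^*$ is finite, and the groups of [10] do not show it.

**Example 2.1** Let $H=3$, and let $S$ equiprobable scenarios branch in pairs from $S/2$ second-stage nodes. At each of these nodes one guesses the successor, and a wrong guess costs $1$. Then $RP=1/2$, and $V(Q)$ is the sum of $\min\{Q(s),Q(s')\}$ over sibling pairs.

Pairs containing a reference scenario contribute at most $R/S$. Given that one member of another pair is in $\Psi$, its sibling is in $\Psi$ with probability $(k-1)/(S-R-1)$. Thus
$$MEGSO(k,R)\le\frac RS+\frac{k-1}{2(S-R-1)},$$
which tends to $0$ whenever $k+R=o(S)$.

The same failure of scenario sampling was observed in [22]. As there, the remedy is to select scenarios stage by stage.

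## 3 Lower and Upper Bounds from Stagewise Group Subproblems

Fix positive integers $b=(b_1,\dots,b_{H-1})$ and build a *sampled tree*, starting from one copy of the root. Every copy of a node of level $h+1$ receives $b_h$ successors, drawn independently from the conditional distribution at that node. Repeated draws are kept as separate copies.

Let $Q_b$ be the empirical distribution of the scenarios at the leaves of the sampled tree. Its size is at most $\prod_hb_h$, and $\mathbb EQ_b=P$. The law of $Q_b$ is therefore a decomposition. We define the *Stagewise Group Lower* and *Upper* bounds by
$$SGL(b):=\mathbb E\,V(Q_b),\qquad SGU(b):=\mathbb E\,F(\hat x(Q_b)).$$
Both are finite weighted sums. The bound $UB$ of this decomposition is at most $SGU(b)$.

### 3.1 Properties of $SGL(b)$ and $SGU(b)$

Monotonicity follows from the leave-one-out argument of [13].

**Proposition 3.1** *If $b\le b'$ componentwise, then*
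$$WS\le SGL(b)\le SGL(b')\le RP\le SGU(b').$$

*Proof* We have $SGL(1,\dots,1)=WS$, and (2) gives the last two inequalities. It remains to treat the case where $b'$ is obtained by increasing one $b_h$ by $1$. For $j=1,\dots,b_h+1$, delete the $j$th successor of every copy of level $h+1$, together with its descendants. Each resulting group has the law of $Q_b$, and their average is $Q_{b'}$. Apply concavity of $V$ and take expectations. □

The true cost-to-go functions can have arbitrarily many discontinuities, because $S$ is unrestricted. We therefore work with the cost-to-go functions of the sampled tree.

A *cell* of a finite family of affine functions is a nonempty set obtained by prescribing the sign, in $\{-,0,+\}$, of each function. Cells are convex and relatively open. A family of $M$ functions on $\mathbb R^n$ has at most $\sum_{i\le n}2^i\binom Mi$ cells, as one sees by adding one hyperplane at a time. This number is at most $(2M+1)^n$, and at most $(2eM/n)^n$ if $M\ge n$.

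A function has *complexity at most $M$* if it is affine or identically $+\infty$ on each cell of some family of at most $M$ affine functions. Complexity is subadditive under sums.

**Lemma 3.1** *Let $\Phi:\mathbb R^n\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and of complexity at most $M$, where $M\ge n$. Suppose that $\Phi(x,y)=+\infty$ for $y\notin[0,1]^n$. Then $f(x)=\min_y\Phi(x,y)$ is lower semicontinuous and has complexity at most $(2eM/n)^{4n}$.*

*Proof* Attainment and lower semicontinuity follow from compactness.

Fix $x$ with $f(x)<\infty$, and restrict the defining affine functions to this $x$. Choose a minimizer $y$ whose cell has the least dimension. This cell is bounded. On it, $\Phi(x,\cdot)$ is affine with a minimum in the relative interior, so it is constant. If the cell had positive dimension, it would have a relative boundary point. That point would lie in a cell of smaller dimension and would be a minimizer by lower semicontinuity. Hence the cell is a point.

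Thus $y$ is the common zero of $n$ defining functions whose $y$-parts are linearly independent. Each such set $I$ determines an affine map $y_I(x)$, and
$$f(x)=\min_I\Phi(x,y_I(x))\qquad\text{for all }x.$$

Put $\mu=2eM/n$. There are at most $\mu^n$ sets $I$. Each function $\Phi(x,y_I(x))$ has complexity at most $M\le\mu^n$ and at most $\mu^n$ affine pieces. Collect all their defining functions and all pairwise differences of their pieces. This family has at most $\mu^{2n}+\mu^{4n}/2\le\mu^{4n}$ members. On each of its cells, $f$ is affine or identically $+\infty$. □

**Lemma 3.2** *Let $f_1,\dots,f_b$ be independent draws from a finitely supported distribution of functions on $\mathbb R^n$ of complexity at most $N$, where $N\ge1$. Suppose that a fixed function $\psi$ satisfies $0\le f_i+\psi\le1$ on a nonempty set $Y$. Then*
$$\mathbb E\sup_{y\in Y}\Big(\mathbb Ef_1(y)-\frac1b\sum_{i=1}^bf_i(y)\Big)\le4\sqrt{\frac{n\ln(22bN)}b}.$$

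*Proof* Let $\sigma$ be a vector of independent uniform signs. By symmetrization, the left side is at most
$$\frac2b\,\mathbb E\sup_{y\in Y}\sum_i\sigma_i\big(f_i(y)+\psi(y)\big).$$

Condition on the $f_i$. Their defining functions together have at most $(3bN)^n$ cells. For $y\in Y$ in a given cell, the vector $(f_i(y)+\psi(y))_i$ has norm at most $\sqrt b$ and lies in a fixed linear subspace of dimension at most $n+2$. Let $\Pi$ be the orthogonal projection onto this subspace. The supremum is at most $\sqrt b\max_\Pi\|\Pi\sigma\|$.

For a standard Gaussian vector $G$,
$$\mathbb Ee^{\|\Pi\sigma\|^2/4}=\mathbb Ee^{\langle\sigma,\Pi G\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi G\|^2/4}\le2^{(n+2)/2}.$$
Jensen's inequality now gives
$$\mathbb E\max_\Pi\|\Pi\sigma\|^2\le4\ln\big((3bN)^n2^{(n+2)/2}\big)\le4n\ln(22bN),$$
and the claim follows. □

**Theorem 3.1** *Let $0<\varepsilon\le1$, and put*
$$L=n+\ln(1/\varepsilon),\qquad b_h=\big\lceil(4096n)^hL/\varepsilon^2\big\rceil .$$
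*Then every problem in $\mathscr C(n,H)$ satisfies $SGU(b)-SGL(b)\le\varepsilon$, whichever optimal solutions $\hat x(Q)$ are chosen.*

*Proof* Define the cost-to-go functions
$$f_v(x)=\min\{c^v(y)+\varphi_v(y):T^vx+W^vy\le g^v,\ y\in X^v\},\qquad
\varphi_v=\sum_{v':\,a(v')=v}\frac{P(v')}{P(v)}f_{v'},$$
with $\varphi_v=0$ at a leaf. Let $\hat f_v$ and $\hat\varphi_v$ be the corresponding random functions for a sampled tree grown from $v$. If $v$ has level $h+1$, then $\hat\varphi_v$ is an average of $b_h$ independent, identically distributed functions $\hat f_{v'}$. The proof has three steps.

(i) *Complexity.* The function that is $0$ where the constraints of a node hold and $+\infty$ elsewhere is lower semicontinuous. Its complexity is at most $3n$: use the rows and the functions $y_i$ and $y_i-1$. By Lemma 3.1 and induction, every $\hat f_v$ of level $h$ is lower semicontinuous and has complexity at most $N_h$, where
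$$N_1=(6e)^{4n},\qquad N_{h+1}=(22b_hN_h)^{4n}.$$
Here we used $2e(b_hN_h+3n)/n\le22b_hN_h$.

Put $\Lambda_h=\ln(22b_hN_h)$. Since $\ln(22b_h)\le17hL$, we have $\Lambda_1\le29L$ and $\Lambda_{h+1}\le4n\Lambda_h+17(h+1)L$. Therefore
$$\Lambda_h\le29L\sum_{i=1}^hi(4n)^{h-i}\le58L(4n)^{h-1}.$$
It follows that
$$16n\Lambda_h/b_h\le232\cdot1024^{-h}\varepsilon^2\le4^{-h}\varepsilon^2.\tag{3}$$

(ii) *Propagation of errors.* Let $Y_v$ be the set of decisions at $v$ that end a feasible sequence from the root. Put
$$\Delta_v=\mathbb E\sup_{Y_v}(\varphi_v-\hat\varphi_v).$$
Let $v$ have level $h+1$. For $y\in Y_v$ and a successor $v'$, inserting a minimizer for $\hat f_{v'}(y)$ gives
$$f_{v'}(y)-\hat f_{v'}(y)\le\sup_{Y_{v'}}(\varphi_{v'}-\hat\varphi_{v'}).$$
Hence $\varphi_v-\mathbb E\hat\varphi_v\le\max_{v'}\Delta_{v'}$ on $Y_v$.

Let $\psi(y)$ be the cost of one fixed feasible sequence ending in $y$. By (A1), $\hat f_{v'}(y)+\psi(y)$ is an average of total costs of feasible sequences. By (A2), it lies in $[0,1]$. Lemma 3.2 and (3) give
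$$\Delta_v\le\max_{v'}\Delta_{v'}+2^{-h}\varepsilon .$$
Since $\Delta_v=0$ at the leaves, we obtain $\Delta_v\le\varepsilon$ at the root.

(iii) *The gap.* Let $v$ be the root and $\hat x=\hat x(Q_b)$. An optimal solution of (1) for $Q_b$ can be copied to the sampled tree at the same cost. Thus $V(Q_b)\ge c^v(\hat x)+\hat\varphi_v(\hat x)$, while $F(\hat x)=c^v(\hat x)+\varphi_v(\hat x)$. The expected difference is at most $\Delta_v\le\varepsilon$. □

**Remark 3.1** Suppose that only binary variables link consecutive stages. The cells in Lemma 3.2 can then be replaced by at most $2^n$ states, and $b_h=O(nH^2/\varepsilon^2)$ suffices. This is the familiar behavior for finitely many decisions [8]. Theorem 3.1 instead uses about $n^H/\varepsilon^2$ branches at the root. The next section shows that the resulting group size is necessary.

## 4 Limits of Multistage Group Subproblems

We construct a program that describes a repeated lottery. At each stage the decision maker chooses a ticket, and the next observation decides whether it wins. A group with few scenarios can be exploited by fitting the tickets to these scenarios. The larger a ticket is, the more scenarios are needed to prevent this.

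Section 4.1 defines the tickets. Section 4.2 shows how a few continuous variables can hold a very large ticket, which the remaining stages then check. Section 4.3 assembles the program. Throughout, $m\ge4$ is a power of two, which will be proportional to $n$.

### 4.1 Tickets and queries

Let $A\ge2$ be a power of two, let $D\ge m$ be an integer, and write $[D]=\{1,\dots,D\}$.

- A *query* is a tuple $q=(j_0,j_1,r,\mathbf a)\in[D]^2\times\{0,\dots,A-1\}\times\mathbb F_2^m$.
- A *ticket* consists of $\lambda\in\{0,1\}$, $\mathbf s\in\mathbb F_2^m$ and a *table* $\omega:[D]\to\{0,\dots,A-1\}$.

The ticket *wins* on $q$ if
$$\omega(j_\lambda)=r\oplus\langle\mathbf a,\mathbf s\rangle .$$
The right side is $r$, with its last binary digit flipped when the inner product over $\mathbb F_2$ equals $1$.

**Lemma 4.1** *Let $K\ge2$ be an integer and $0<\gamma\le1$. Put*
$$M=\Big\lceil\frac{2+\ln A}{K\gamma^2}\Big\rceil,\qquad\nu=\frac{KD}{200M^2}.$$
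*Consider either of the following cases:*

*(a) $(\pi,\delta)=(0,1/(2K))$;*

*(b) $A=2$, $(MK)^3<2^m$ and $(\pi,\delta)=(1/2,1/(7\sqrt K))$.*

*Then there is a finite indexed family $\mathscr Q$ of queries with two properties.*

*(i) Every ticket wins on at most a fraction $1/A+\gamma$ of $\mathscr Q$.*

*(ii) For every $G\subseteq\mathscr Q$ with $|G|\le\nu$, some random ticket wins on each query with probability at least $\pi$, and on each query of $G$ with probability at least $\pi+\delta$.*

*Proof* In case (b), choose $\mathbf a_1,\dots,\mathbf a_{MK}\in\mathbb F_2^m$ so that any four or fewer are linearly independent. This can be done greedily, since each new vector must avoid at most $(MK)^3$ sums of at most three earlier ones. In case (a), let all these vectors be zero.

Take independent uniform permutations $\sigma_1,\dots,\sigma_{MK}$ of $[D]$. For $j\in[D]$ and $i\in[MK]$, form the query $(j,\sigma_i(j),r_{ji},\mathbf a_i)$, where the $r_{ji}$ are independent and uniform.

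By Hoeffding's inequality, a fixed ticket violates (i) with probability at most
$$e^{-2\gamma^2DMK}\le e^{-2D(2+\ln A)}.$$
There are $2^{m+1}A^D\le e^{D(2+\ln A)}$ tickets. Thus (i) fails with probability at most $e^{-2}$.

Regard each query as an edge joining $(0,j_0)$ to $(1,j_1)$ in a bipartite multigraph. A set of $u$ vertices contains the left ends of at most $uMK$ edges. Any specified $Ku$ of these have their right ends in the set with probability at most $(u/D)^{Ku}$. For $1\le u\le\nu/K$, the probability that some $u$ vertices span at least $Ku$ edges is therefore at most
$$\binom{2D}u\binom{uMK}{Ku}\Big(\frac uD\Big)^{Ku}
\le\Big[\frac{2eD}u\Big(\frac{eMu}D\Big)^K\Big]^u
\le\Big(\frac{2e^3M^2u}D\Big)^u\le4^{-u}.$$
These probabilities sum to at most $1/3$. Fix an outcome for which (i) holds and no such set of vertices exists.

Let $|G|\le\nu$. Every $G'\subseteq G$ then touches at least $|G'|/K$ vertices. By Hall's theorem, each edge of $G$ can be assigned to one of its ends so that the set $G_{\lambda j}$ assigned to $(\lambda,j)$ has at most $K$ members.

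By the minimax theorem, (ii) follows if, for all weights $y_q\ge0$, some ticket wins total weight at least $\pi y(\mathscr Q)+\delta y(G)$. For fixed $\lambda$ and $\mathbf s$, the entry $\omega(j)$ affects only the set $E_{\lambda j}$ of queries with $j_\lambda=j$. The entries can thus be chosen separately.

In case (a), choose $\omega(j)$ to win the heaviest query of $G_{\lambda j}$, if there is one. This wins at least $y(G_{\lambda j})/K$. Summing over $j$ and averaging over $\lambda$ gives $y(G)/(2K)$.

In case (b), the better value of $\omega(j)$ wins $(y(E_{\lambda j})+|Z|)/2$, where
$$Z=\sum_{q\in E_{\lambda j}}y_q(-1)^{r_q+\langle\mathbf a_q,\mathbf s\rangle}.$$
The queries in $E_{\lambda j}$ have distinct indices $i$. For uniform $\mathbf s$, their signs are therefore uniform and four-wise independent, so $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Hölder and Cauchy–Schwarz inequalities give
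$$\mathbb E|Z|\ge(\mathbb EZ^2/3)^{1/2}\ge y(G_{\lambda j})/\sqrt{3K}.$$
Summing over $j$ and averaging over $\lambda$ and $\mathbf s$ gives at least $y(\mathscr Q)/2+y(G)/(4\sqrt{3K})$. Since $4\sqrt3<7$, this proves (ii). □

### 4.2 Storing and checking a table

For a prime $p$, let $\mathbb Z_{(p)}$ be the ring of rationals whose reduced denominator is not divisible by $p$. Put
$$\theta_h=2^{-10m(2m)^{h-1}},\qquad\text{so that}\qquad\theta_{h+1}=\theta_h^{2m}.$$

For each level $h$, fix a set $\mathscr P_h$ of $m^{h-1}$ primes in $(2^{7mh},2^{10mh}]$. Enough primes exist, because there are more than $X/\ln X$ primes up to $X$ when $X\ge17$. Since $h\le2^{h-1}$, their product is at most $1/\theta_h$.

Let $A_h$ be a power of two with $2\le A_h\le2^{h+5}$, and put $l_h=1+\lfloor m/\log_2A_h\rfloor$. Then $A_h^{l_h}\le2^{m+h+5}<p$ for every $p\in\mathscr P_h$. A table of level $h$ has alphabet size $A_h$, and its positions are the triples
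$$(i,p,l)\in[m]\times\mathscr P_h\times\{0,\dots,l_h-1\}.$$
The number of positions is
$$D_h=m^hl_h\ge\frac{m^{h+1}}{h+5}.\tag{4}$$

Every $x\in[0,1]^m$ defines a table $\omega_x$ as follows. For each pair $(i,p)$, at most one integer $J\in[0,A_h^{l_h})$ satisfies $(x_i+J)/p\in\mathbb Z_{(p)}$, since two such integers are congruent modulo $p$. If it exists, $\omega_x(i,p,l)$ is its $l$th digit in base $A_h$. Otherwise $\omega_x(i,p,l)=0$.

**Lemma 4.2** *Every table of level $h$ equals $\omega_x$ for some $x\in[0,1]^m$ such that, for every $(i,p)$, the integer $J$ exists and $(x_i+J)/p\in\theta_h\mathbb Z\cap[0,1]$.*

*Proof* Let $J_{ip}$ be the integer with the prescribed digits. By the Chinese remainder theorem, there is an integer $0\le N_i<1/\theta_h$ with $N_i\equiv-J_{ip}\theta_h^{-1}\pmod p$ for all $p\in\mathscr P_h$. Take $x_i=\theta_hN_i$. □

To read an entry, the program must check that a continuous variable belongs to $\mathbb Z_{(p)}$. It does this over the remaining stages.

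A *claim* is a triple $\Gamma=(y,z,u)\in[0,1]^3$. At level $h$ it is called

- *proper* if $y\in\theta_h^2\mathbb Z$ and $u=\theta_hz$;
- *$p$-valid* if $y\in\mathbb Z_{(p)}$ and $u=\theta_hz$.

A proper claim is $p$-valid for every odd prime $p$.

A *splitting* of $\Gamma$ is a list of claims $\Gamma_j=(y_j,z_j,u_j)$, $j=1,\dots,6m$, such that
$$
\begin{aligned}
&y=y_1+u_1,&&z_j=y_{j+1}+u_{j+1}\quad(1\le j<4m),&&z_{4m}=0,\\
&z=z_{4m+1},&&u_j=z_{j+1}\quad(4m<j<6m),&&u_{6m}=u.
\end{aligned}\tag{5}
$$
For $\rho\in\{0,\dots,2^{h+1}-1\}^{6m}$, its *combination* at level $h$ is the claim
$$\frac1{2^{h+4}m}\sum_{j=1}^{6m}\rho_j\Gamma_j\in[0,1]^3.\tag{6}$$
The very small numbers $\theta_h$ do not occur in (5) or (6).

**Lemma 4.3** *(i) Every claim has a splitting.*

*(ii) A claim that is proper at level $h+1$ has a splitting all of whose combinations are proper at level $h$.*

*(iii) Let $p>2^{h+1}$ be prime, and suppose that $\Gamma$ is not $p$-valid at level $h+1$. For any splitting and uniform $\rho$, the combination is $p$-valid at level $h$ with probability at most $2^{-h-1}$.*

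*Proof* Write $\theta=\theta_h$.

(i) Set $y_1=y$, $z_{4m+1}=z$ and $u_{6m}=u$, and set all other entries to zero.

(ii) Put $z_0=y\in\theta^{4m}\mathbb Z$. For $1\le j\le4m$, let
$$y_j=\theta\lfloor z_{j-1}/\theta\rfloor,\qquad u_j=z_{j-1}-y_j,\qquad z_j=u_j/\theta .$$
Then $z_j\in\theta^{4m-j}\mathbb Z\cap[0,1)$, so $z_{4m}=0$. For $1\le i\le2m$, let $\Gamma_{4m+i}=(0,\theta^{i-1}z,\theta^iz)$. This is a splitting with $u_j=\theta z_j$ and $y_j\in\theta\mathbb Z$ for all $j$. Since $2^{h+4}m$ divides $1/\theta$, every combination is proper.

(iii) If all $\Gamma_j$ were $p$-valid at level $h$, then (5) would give
$$y=\sum_{j\le4m}\theta^{j-1}y_j\in\mathbb Z_{(p)},\qquad u=\theta^{2m}z,$$
contrary to the hypothesis. So some $\Gamma_j$ is not $p$-valid. Fix all multipliers except $\rho_j$.

The triples in $\mathbb R^3$ that satisfy the two validity conditions form a module over $\mathbb Z_{(p)}$. If two values $\rho_j\ne\rho_j'$ both gave valid combinations, this module would contain $(\rho_j-\rho_j')\Gamma_j/(2^{h+4}m)$. The scalar factor is a unit of $\mathbb Z_{(p)}$, so $\Gamma_j$ would be valid. Hence at most one of the $2^{h+1}$ values succeeds. □

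### 4.3 Problem description

For $h=1,\dots,H-1$, let $\mathscr Q_h$ be a family given by Lemma 4.1 for $D_h$, $A_h$ and a parameter $\gamma_h$. Let $M_h$ and $\nu_h$ be the associated numbers. The parameters $K,\pi,\delta$ are the same at all levels and will be chosen below.

The successors of each node of level $h+1$ are the pairs
$$(q,\rho)\in\mathscr Q_h\times\{0,\dots,2^{h+1}-1\}^{6m},$$
and they are equally likely.

Every node has a claim $\Gamma=(y,z,u)$ and two binary variables $o$ and $w$. The value $o=1$ means that the decision maker has opted out of the lottery. The value $w=1$ means that a ticket has been redeemed.

A node of level $h+1\ge2$ also chooses a splitting of $\Gamma$ and a vector $(\lambda,\mathbf s,x)\in\{0,1\}\times\{0,1\}^m\times[0,1]^m$. This vector represents the ticket $(\lambda,\mathbf s,\omega_x)$, with a table of level $h$.

With a prime sign marking the variables of the ancestor, the remaining constraints are as follows.

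- **(C1)** At the root, $w=0$. Elsewhere, $o=o'$ and $w'\le w\le1-o$.
- **(C2)** If $w'=1$, then $\Gamma$ is the combination (6) of the ancestor's splitting.
- **(C3)** If $w-w'=1$, then $py=x_i'+J$. Here $(i,p,l)$ is the position $j_{\lambda'}$ of the query, and $J\in[0,A_h^{l_h})$ is an integer whose $l$th digit is $r\oplus\langle\mathbf a,\mathbf s'\rangle$. Its other digits are decision variables.
- **(C4)** A leaf has a binary variable $f\le w$. If $f=1$, then $\Gamma$ must be proper at level $1$.

Costs are paid only at the leaves. For a constant $\beta\in[0,1/2]$, the cost is
$$\beta o+\tfrac12(1-o+w)-f .$$
Opting out costs $\beta$, and playing without redeeming costs $1/2$. After a redemption, the cost is $0$ if $f=1$ and $1$ otherwise.

These conditions have a mixed-binary linear description of size $O(m)$:

- The parity $\chi=\langle\mathbf a,\mathbf s'\rangle$ is defined by $\sum_ia_is_i'=\chi+2(\chi_1+\dots+\chi_m)$, with $\chi$ and all $\chi_i$ binary.
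- The integer $J$ is $A_h^l(r+(-1)^r\chi)$ plus a weighted sum of $(l_h-1)\log_2A_h\le m$ binary digits.
- The equation in (C3) is written once for each value of $\lambda'$.
- The condition $y\in\theta_1^2\mathbb Z$ in (C4) needs $20m+1$ binary digits.
- Each conditional equation becomes two big-$M$ inequalities, since all variables lie in $[0,1]$.

Thus each node has at most $C_1m$ variables and rows, for an absolute constant $C_1$. The constraint data can be taken to be integers with $O(mH)$ bits.

Assumption (A2) is clear. For (A1), take $w=w'$ and $f=0$, take $\Gamma$ as in (6), assign the parity variables consistently, and use Lemma 4.3(i).

**Lemma 4.4** *Fix $o=0$. Then the value of the full problem is at least*
$$U:=\frac12\prod_{h=1}^{H-1}\Big(1-\frac1{A_h}-\gamma_h\Big),$$
*provided all factors are nonnegative. Every group of size at most $\frac12\prod_h\nu_h$ has value at most*
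$$U':=\tfrac12(1-\pi)^{H-1}(1-\delta/2).$$

*Proof* Consider a feasible solution of the full problem. Suppose that it redeems at a node of level $h$ where the ancestor's ticket loses. Then $y\notin\mathbb Z_{(p)}$ in (C3). Otherwise $J$ would be the integer defining $\omega_{x'}(i,p,\cdot)$, and the ticket would win. So the claim at this node is not $p$-valid.

Each splitting is chosen before the next $\rho$ is revealed, and $p>2^{7mh}$. By Lemma 4.3(iii), the conditional probability that any later claim is $p$-valid is at most $\sum_{i\ge1}2^{-i-1}=1/2$. The conditional expected cost is therefore at least $1/2$.

Scenarios without a redemption also cost $1/2$, and all costs are nonnegative. Hence the expected cost is at least half the probability that no ticket wins. By Lemma 4.1(i), applied conditionally at each node, this is at least $U$.

Now let $Q$ have size at most $\frac12\prod_h\nu_h$. Call a non-root node $v$ of level $h$ in its subtree *heavy* if $Q(v)\ge Q(a(v))/\nu_h$. A scenario with no heavy node has mass less than $1/\prod_h\nu_h$. Thus scenarios with a heavy node have total mass at least $1/2$.

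A node of level $h+1$ has at most $\nu_h$ heavy successors. Apply Lemma 4.1(ii) to their queries, and draw the resulting tickets independently at all nodes. Encode the tables by Lemma 4.2.

Along each scenario, redeem the first winning ticket, taking $z=u=0$. The resulting claim is proper, and Lemma 4.3(ii) keeps it proper down to the leaf. We obtain a feasible solution that costs $0$ if some ticket wins and $1/2$ otherwise.

For a fixed scenario, the probability that no ticket wins is at most $(1-\pi)^{H-1}$. If the scenario has a heavy node, it is at most
$$(1-\pi)^{H-2}(1-\pi-\delta)\le(1-\pi)^{H-1}(1-\delta).$$
The mean objective value over the draws is therefore at most $U'$, and some draw has value at most $U'$. □

**Theorem 4.1** *There is an absolute constant $c\in(0,1)$ with the following property. Let $H\ge2$ and $2^{-cn}\le\varepsilon\le c$. Then there is a problem in $\mathscr C(n,H)$ such that every group $Q$ of size at most*
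$$(cn)^{\kappa_H}\varepsilon^{-2(H-1)}$$
*and each of its optimal first-stage solutions satisfy*
$$V(Q)<RP-\varepsilon,\qquad F(\hat x(Q))>RP+\varepsilon .$$
*The problem has stagewise independent data, equiprobable scenarios, and integer constraint data with $O(nH)$ bits per entry.*

*Proof* Let $m$ be the largest power of two with $C_1m\le n$, and pad each node with unused variables. For small enough $c$, the hypothesis ensures that $m\ge4$, $\varepsilon^{-6}\le2^m$ and $\varepsilon<1/64$. We choose the parameters so that
$$U-U'>2\varepsilon,\qquad\nu_h\ge c_1^H\,m^{h+1}\varepsilon^{-2}\quad(1\le h<H),\tag{7}$$
for an absolute constant $c_1\in(0,1)$. There are two cases.

(i) *Suppose that $\varepsilon\ge2^{-H-7}$.* Use case (a) of Lemma 4.1 with
$$K=2,\qquad A_h=2^{h+5},\qquad\gamma_h=2^{-h-5}.$$
Then $U\ge15/32$ and $U'=14/32$, so $U-U'>2\varepsilon$. Also $M_h=2^{O(h)}$, so (4) gives $\nu_h\ge2^{-O(h)}m^{h+1}$. Since $\varepsilon^{-2}\le4^{H+7}$, we obtain (7).

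(ii) *Suppose that $\varepsilon<2^{-H-7}$.* Put $t=\lfloor2^{-H-6}/\varepsilon\rfloor\ge2$. Use case (b) with
$$K=t^2,\qquad A_h=2,\qquad\delta=\frac1{7t},\qquad\gamma_h=\frac\delta{8(H-1)}.$$
Then $M_h\le9000H^2$ and
$$M_hK\le9000H^2\,4^{-H-6}\varepsilon^{-2}<\varepsilon^{-2}.$$
Hence $(M_hK)^3<2^m$, as case (b) requires. Furthermore, $U\ge2^{-H}(1-\delta/4)$ and $U'=2^{-H}(1-\delta/2)$. Thus
$$U-U'\ge\frac{2^{-H}}{28t}\ge\frac{64}{28}\,\varepsilon>2\varepsilon .$$
Finally, $K\ge4^{-H-7}\varepsilon^{-2}$, which together with (4) and the bound on $M_h$ gives (7).

In both cases, we use $\sum_{h=1}^{H-1}(h+1)=\kappa_H$, $H(H-1)\le2\kappa_H$ and $m>n/(2C_1)$. For small enough $c$, these give
$$\frac12\prod_h\nu_h\ge\frac12(c_1^2m)^{\kappa_H}\varepsilon^{-2(H-1)}\ge(cn)^{\kappa_H}\varepsilon^{-2(H-1)}.$$

Set $\beta=(U+U')/2$. By Lemma 4.4, opting out is optimal in the full problem, so $RP=\beta$. Every group of the stated size has $V(Q)\le U'<\beta-\varepsilon$. Its optimal solutions therefore have $o=0$, and so $F(\hat x(Q))\ge U>\beta+\varepsilon$. □

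## 5 Complexity of Group Subproblem Bounds

We can now state the main result.

**Theorem 5.1** *Let $c$ be the constant of Theorem 4.1. For all $H\ge2$ and all $n,\varepsilon$ with $2^{-cn}\le\varepsilon\le c$,*
$$(cn)^{\kappa_H}\,\varepsilon^{-2(H-1)}\ <\ k^*(n,H,\varepsilon)\ \le\ (4096n)^{\kappa_H}\,\varepsilon^{-2(H-1)}.$$
*The same inequalities hold if the requirement $RP-LB\le\varepsilon$ in Definition 2.1 is replaced by $UB-RP\le\varepsilon$ or by $UB-LB\le\varepsilon$.*

*Proof* Theorem 4.1 gives the left inequality for all three requirements. In the stated range, $L\le2n$. The numbers in Theorem 3.1 then satisfy $b_h\le(4096n)^{h+1}\varepsilon^{-2}$, and their product gives the right inequality. □

### 5.1 Lagrange multipliers and fixed recourse

Dual decomposition [4,18] strengthens $LB$ by pricing the nonanticipativity constraints between groups. It adds $\sum_v\mu_i^v\cdot x^v$ to the objective of subproblem $i$, where $v$ ranges over the non-leaf nodes. The multipliers vanish outside the subtree of $Q_i$ and satisfy $\sum_i\alpha_i\mu_i^v=0$ for every $v$.

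**Proposition 5.1** *(i) After decreasing the absolute constant $c$, the problem in Theorem 4.1 can be chosen so that no such multipliers improve $LB$ for any decomposition.*

*(ii) If $c$ is allowed to depend on $H$, the problem can in addition be chosen with randomness only in the right-hand sides.*

*Proof* (i) Add a binary variable $\zeta$, chosen at the root and copied to all nodes. If $\zeta=0$, impose the original constraints. If $\zeta=1$, impose them with every original non-leaf variable $x$ replaced by $1-x$. This multiplies the size of a node by a constant and preserves the conclusions of Theorem 4.1.

All costs are at the leaves. Complementing $\zeta$ and all other non-leaf variables therefore maps optimal solutions to optimal solutions. The average of two such solutions is $\frac12\mathbf 1$ at every non-leaf node. Hence the priced subproblem $i$ has value at most
$$V(Q_i)+\frac12\sum_v\mu_i^v\cdot\mathbf 1 .$$
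The added terms cancel when averaged with the weights $\alpha_i$.

(ii) Choose the big-$M$ constants equal across each stage. The random matrix entries are then of the following kinds:

- the $6m$ multipliers $\rho_j$, with at most $H$ bits each;
- the entries of $\mathbf a$ and the $0$–$1$ coefficients that select $x_i'$;
- the primes and the coefficients of $\chi$ in (C3), with $O(mH)$ bits in total;
- the coefficients of the free binary digits of $J$, of which the $j$th is either $2^j$ or $A_h2^j$.

Thus the random part of the left-hand sides is a fixed linear expression in $O(mH)$ products $\sigma x$, where $\sigma$ is a random bit and $x\in[0,1]$ is a variable. Replace each product by a variable $\tilde x\in[0,1]$ subject to
$$\tilde x\le\sigma,\qquad\tilde x\le x,\qquad x-\tilde x\le1-\sigma .$$
These constraints force $\tilde x=\sigma x$, and $\sigma$ appears only on the right. Each node now has $O(mH)$ variables and rows. Repeat the proof of Theorem 4.1 with $m$ proportional to $n/H$, and then apply the modification in (i). □

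### 5.2 The role of the assumptions

Without relatively complete recourse, or with integer variables of unrestricted range, no group size independent of $S$ exists, even for two stages.

**Example 5.1** The first stage chooses $x\in[0,1]$ and a binary variable $o$, at cost $o$. Unless $o=1$, scenario $s\in[S]$ requires
$$x\notin\big((s-2)/S,\ (s+1)/S\big).$$
One binary recourse variable expresses this condition. The $S$ intervals cover $[0,1]$, so $RP=1$. Fewer than $S/3$ intervals do not cover it, so every group of that size has value $0$.

**Example 5.2** Given $k$, let the scenarios be $4k$ equiprobable primes in some interval $(X,2X]$ with $X\ge2$. The first stage chooses an integer $1\le x\le(2X)^k$. Scenario $p$ minimizes a binary variable $\zeta$ subject to $0\le x-py\le p\zeta$, with $y$ integer. Every group of size at most $k$ has value $0$. However, a feasible $x$ is divisible by fewer than $2k$ of the primes, so $RP\ge1/2$.

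## 6 Conclusions

For mixed-binary linear programs with bounded variables and relatively complete recourse, group subproblems reach any accuracy, relative to the cost range, at a size that depends only on that accuracy, the horizon and the dimension of a node. Groups formed stage by stage achieve this and give a monotonic family of lower bounds.

For $2^{-cn}\le\varepsilon\le c$, the worst-case size is $\Theta(n)^{(H-1)(H+2)/2}\varepsilon^{-2(H-1)}$. Optimizing the reference scenarios, the weights or the multipliers changes neither exponent.

These are worst-case statements about the size of the subproblems. They do not address the number of subproblems to be solved, and structured instances may need much smaller groups. For $\varepsilon<2^{-cn}$, Theorem 3.1 still applies, but we do not prove that it is sharp.
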